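\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof for Minimax Linear Optimal Control of Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gurpegui, Tegling and Rantzer on discrete-time minimax control with linear dynamics and linear cost, where the control and the disturbance are bounded elementwise by linear functions of the state. The assumptions are theirs: the state cannot leave the nonnegative orthant, and the disturbance can always make the stage cost nonnegative. The theorem says that the value is finite on the orthant exactly when a vector equation has a nonnegative solution, or equivalently when its iteration from zero converges. In that case an explicit linear controller is optimal. We derive all of this from one pair of one-step inequalities, without invoking any result from dynamic programming. A scalar example explains the choice of disturbance in the proof.
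\end{abstract}

\section{Introduction}

\subsection{Motivation}
Few worst-case control problems over an infinite horizon can be solved explicitly. Gurpegui, Tegling and Rantzer~\cite{GTR} found such a class among positive systems with linear cost and homogeneous constraints. When the value is finite on the nonnegative orthant, it is linear in the initial state, and no nonlinear policy outperforms a linear feedback whose sparsity is prescribed by the constraints.

This paper gives a direct proof of their theorem, under the same two assumptions and with all of its conclusions. The proof in~\cite{GTR} passes through a general nonlinear minimax problem. It shows that a sequence of value functions increases, proves four implications for the general problem, and transfers them to vectors by a further induction. Along the way, it identifies the iterates with the values of finite-horizon games, compares these with the infinite-horizon value, and passes a limit through a minimum and a maximum. Finite-horizon facts of the same kind are collected in~\cite[Prop.~7]{RanDual}.

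The problem without disturbance was solved by Rantzer~\cite{Ran22} and developed in~\cite{LR,PR,LB}. A risk-sensitive version appears in~\cite{AL}, and further minimax problems in~\cite{GJTR}. The results of~\cite{Ran22,LR,PR,LB,AL} concern nonnegative stage costs. In~\cite{GTR} the stage cost takes both signs, so the cost of an initial segment of a trajectory need not bound the total cost from below.

Our argument differs from~\cite{GTR} in one respect: \emph{we write down a strategy for each player and bound its infinite-horizon cost by a telescoping sum.} The disturbance runs through the iterates backwards and stays at the zeroth one, so a single sum covers both the initial segment and the tail. The general nonlinear problem, the finite-horizon games and the exchange of limits all drop out. The only iteration left is an increasing sequence in $\mathbb{R}^n$.

The ingredients are known, and only their arrangement is claimed here. The one-step optimization is the computation made in~\cite{Ran22,GTR}. Monotonicity and continuity of the vector iteration are used in the same way by Li and Bertsekas~\cite[Sec.~3]{LB}. Summing a one-step inequality is the standard argument of dissipativity theory~\cite{Wil} and of $H_\infty$ control~\cite{BB}. Following a finite-horizon strategy by actions with nonnegative reward is an idea from positive dynamic programming~\cite{Bla67}, \cite[Sec.~7.2]{Put}.

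\subsection{Problem Setup}
For a state $x\in\mathbb{R}^n$, a control $u\in\mathbb{R}^m$ and a disturbance $w\in\mathbb{R}^l$, write the stage cost and the next state as
\[
g=s^\top x+r^\top u-\gamma^\top w,\qquad x^+=Ax+Bu+Fw .
\]
Along a trajectory, $g(t)$ is the stage cost at time $t$. The problem of~\cite{GTR} is
\begin{align}\label{prob}
V(x_0)=\inf_{\mu}\,\sup_{w}\ &\sum_{t=0}^{\infty} g(t)\\
\text{subject to}\quad &x(t+1)=Ax(t)+Bu(t)+Fw(t),\notag\\
&u(t)=\mu(x(t)),\quad x(0)=x_0,\notag\\
&|u(t)|\le Ex(t),\quad |w(t)|\le Gx(t).\notag
\end{align}
The policy $\mu$ need not be linear or continuous. We call $(x,u,w)$ \emph{admissible} if $x\ge0$, $|u|\le Ex$ and $|w|\le Gx$. The series stands for the upper limit of its partial sums, and we write $\sup$ where~\cite{GTR} writes $\max$. Neither convention affects the result; see Remark~\ref{rem:conv}.

\subsection{Notation}
Inequalities, absolute values and signs act entry by entry, and $\sign(0)$ is any fixed number in $[-1,1]$. The nonnegative reals are $\mathbb{R}_+$, the vector of ones is $\mathbf{1}$, and $\diag(a)$ is the diagonal matrix with diagonal $a$.

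\section{Main Result}
We now state and prove \cite[Theorem~1]{GTR}.

\begin{thm}[Gurpegui, Tegling and Rantzer]\label{main}
Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, $F\in\mathbb{R}^{n\times l}$, $E\in\mathbb{R}_+^{m\times n}$, $G\in\mathbb{R}_+^{l\times n}$, $s\in\mathbb{R}^n$, $r\in\mathbb{R}^m$ and $\gamma\in\mathbb{R}^l$ satisfy
\begin{align}
A&\ge |B|E+|F|G,\label{a1}\\
s&\ge E^\top|r|-G^\top|\gamma|.\label{a2}
\end{align}
For $q\in\mathbb{R}^n$ define
\begin{align*}
T(q)&=s+A^\top q-E^\top|r+B^\top q|+G^\top|F^\top q-\gamma|,\\
K_q&=\diag\big(\sign(r+B^\top q)\big)E .
\end{align*}
Then these three conditions are equivalent:
\begin{enumerate}[(i)]
\item $V(x_0)$ is finite for all $x_0\in\mathbb{R}^n_+$.
\item The sequence $p_0=0$, $p_{k+1}=T(p_k)$ converges in $\mathbb{R}^n$.
\item The equation $q=T(q)$ has a solution in $\mathbb{R}^n_+$.
\end{enumerate}
When they hold, let $p=\lim_k p_k$. Then $V(x_0)=p^\top x_0\ge0$ for all $x_0\in\mathbb{R}^n_+$, and the policy $u=-K_px$ is optimal.
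\end{thm}

\begin{rem}
In~\cite{GTR}, $B$ is listed as a nonnegative $m\times n$ matrix. The dynamics require the size $n\times m$, and the sign of $B$ plays no role. The gain $K_p$ is the matrix $K$ of~\cite{GTR}.
\end{rem}

\begin{rem}\label{rem:conv}
The upper bound below holds for every partial sum, and the lower bound uses disturbances whose stage costs are eventually nonnegative. The proof is therefore unchanged if the series is read as a lower limit, or if $w$ is restricted to sequences for which it has a sum, possibly infinite. Against the optimal controller, the supremum over $w$ is attained. This supplement is proved in the Appendix and is not used below.
\end{rem}

\begin{rem}
The lower bound holds however the admissible controls are chosen. Hence $u=-K_px$ is also optimal among time-varying policies with memory.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{a1}, every admissible triple has $x^+\ge(A-|B|E-|F|G)x\ge0$, so trajectories from $x_0\ge0$ stay nonnegative. Assumption \eqref{a2} says that $T(0)\ge0$.

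Put $L_q=\diag(\sign(F^\top q-\gamma))G$. For an admissible triple and any $q\in\mathbb{R}^n$,
\begin{multline}\label{split}
g+q^\top x^+=(s+A^\top q)^\top x\\
+(r+B^\top q)^\top u+(F^\top q-\gamma)^\top w .
\end{multline}
The term in $u$ is at least $-|r+B^\top q|^\top Ex$, with equality for the admissible choice $u=-K_qx$. The term in $w$ is at most $|F^\top q-\gamma|^\top Gx$, with equality for the admissible choice $w=L_qx$. Therefore
\begin{align}
g+q^\top x^+&\le T(q)^\top x\quad\text{if } u=-K_qx,\label{U}\\
g+q^\top x^+&\ge T(q)^\top x\quad\text{if } w=L_qx.\label{L}
\end{align}
If $q\le q'$, the choice $u=-K_{q'}x$, $w=L_qx$ gives
\[
T(q)^\top x\le g+q^\top x^+\le g+q'^\top x^+\le T(q')^\top x
\]
for all $x\ge0$. Thus $T$ is monotone, and $T(0)\ge0$ yields $0=p_0\le p_1\le p_2\le\cdots$.

\emph{(i)$\Rightarrow$(ii).} Fix $k$, and let
\[
(q_0,q_1,q_2,\dots)=(p_k,p_{k-1},\dots,p_0,0,0,\dots).
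\]
Then $T(q_{t+1})\ge q_t$ for all $t$: this is an equality for $t<k$, and it reads $T(0)\ge0$ for $t\ge k$. Against any policy, choose $w(t)=L_{q_{t+1}}x(t)$. By \eqref{L},
\[
g(t)\ge q_t^\top x(t)-q_{t+1}^\top x(t+1).
\]
Summing, and using $q_N=0$ for $N\ge k$, we get
\begin{equation}\label{low}
\sum_{t=0}^{N-1}g(t)\ge p_k^\top x_0\qquad\text{for all }N\ge k .
\end{equation}
Hence $V(x_0)\ge p_k^\top x_0\ge0$, whether or not (i) holds. Under (i), the increasing sequence $p_k$ satisfies $p_k^\top\mathbf{1}\le V(\mathbf{1})<\infty$, so it converges.

\emph{(ii)$\Rightarrow$(iii).} The limit $p$ is nonnegative, and $p=T(p)$ because $T$ is continuous.

\emph{(iii)$\Rightarrow$(i).} Let $q=T(q)\ge0$ and use $u=-K_qx$. For every disturbance and every $N$, summing \eqref{U} gives
\begin{equation}\label{up}
\sum_{t=0}^{N-1}g(t)\le q^\top x_0-q^\top x(N)\le q^\top x_0 .
\end{equation}
Hence $0\le V(x_0)\le q^\top x_0$.

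Finally, suppose that the three conditions hold. Since \eqref{low} is available for every $k$, each policy has worst-case cost at least $p^\top x_0$. By \eqref{up} with $q=p$, the policy $u=-K_px$ has worst-case cost at most $p^\top x_0$.
\end{proof}

The upper bound uses one fixed vector, while the lower bound uses a sequence that ends at zero. The next section shows the reason for this asymmetry.

\section{Example: A scalar system with indefinite stage cost}
Consider
\[
x^+=\tfrac32x+\tfrac12u+w,\qquad g=sx-2w,
\]
with $|u|\le x$, $|w|\le x$ and $x_0>0$. Condition \eqref{a1} holds with equality, and \eqref{a2} becomes $s\ge-2$. For $q\ge0$,
\[
T(q)=q+s+|q-2| .
\]
If $s>0$, there is no nonnegative fixed point and the value is infinite. If $-2\le s\le0$, the nonnegative fixed points are $2+s$ and $2-s$, and $p=p_1=2+s$.

Take $s=-1$, so that the value is $x_0$. At the larger fixed point $q=3$ we have $K_q=L_q=1$. The pair $u=-x$, $w=x$ makes both \eqref{U} and \eqref{L} equalities, yet the state doubles at each step and $g=-3x$. The total cost is $-\infty$. Summing \eqref{L} with a constant $q$ leaves the terminal term $-q^\top x(N)$, which cannot be dropped from a lower bound.

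The same difficulty can occur at $p$ itself. Take $s=0$, so that $p=2$ and the optimal control is $u=-x$. Every admissible $w$ now maximizes \eqref{split} for $q=p$. However, $w=0$ has total cost $0$ and $w=x$ has total cost $-\infty$, while the value is $2x_0$. The disturbance in the proof with $k=1$ is $w=L_0x=-x$, and it collects exactly $2x_0$.

\section{Conclusions}
Under assumptions \eqref{a1} and \eqref{a2}, the theorem of~\cite{GTR} follows from the pair \eqref{U}--\eqref{L}. Used together, the two inequalities make the iteration increase. Summed separately, they give matching upper and lower bounds on the value. Assumption \eqref{a1} enters only through $x^+\ge0$, and assumption \eqref{a2} only through $T(0)\ge0$.

The argument also supplies explicit certificates. Each nonnegative fixed point $q$ gives a controller that pays at most $q^\top x_0$. Each iterate $p_k$ gives a time-varying linear disturbance that forces every controller to pay at least $p_k^\top x_0$.

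\section{Appendix}
\subsection{Attainment of the Maximum}
The existence of a maximizing disturbance over the infinite horizon is not discussed in~\cite{GTR}. We show that one exists against the optimal controller, using Blackwell's device of a discount factor close to one~\cite{Bla62}.

\begin{prop}
Assume \eqref{a1}, \eqref{a2} and the equivalent conditions of Theorem~\ref{main}. There is a matrix $L$ with $|L|\le G$ such that, for $u=-K_px$, $w=Lx$ and any $x_0\in\mathbb{R}^n_+$, the series in \eqref{prob} converges to $p^\top x_0$.
\end{prop}

\begin{proof}
For $0<\alpha<1$, the map $q\mapsto T(\alpha q)$ is continuous and monotone, and it sends $\{q:0\le q\le p\}$ into itself. Its iterates from $0$ therefore increase to a fixed point $v_\alpha\le p$. As $\alpha\to1$, the $k$th iterate tends to $p_k$ for each $k$, so $v_\alpha\to p$.

Fix $\alpha$ so close to $1$ that $v=v_\alpha$ satisfies $v\ge p/2$, and that $\alpha F^\top v-\gamma$ agrees in sign with every nonzero entry of $F^\top p-\gamma$. Put $L=L_{\alpha v}$. Then $w=Lx$ maximizes the last term of \eqref{split} both for $q=p$ and for $q=\alpha v$. With $u=-K_px$ this gives
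\[
g+p^\top x^+=p^\top x,\qquad g+\alpha v^\top x^+\ge v^\top x .
\]
Subtraction yields $(1-\alpha)v^\top x^+\le(p-v)^\top(x-x^+)$. Summing along the trajectory and using $p-v\ge0$, we obtain
\[
(1-\alpha)\sum_{t=1}^{\infty}v^\top x(t)\le(p-v)^\top x_0 .
\]
Hence $0\le p^\top x(N)\le2v^\top x(N)\to0$, and
\[
\sum_{t=0}^{N-1}g(t)=p^\top x_0-p^\top x(N)\longrightarrow p^\top x_0 .\qedhere
\]
\end{proof}

\end{document}
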